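\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LP}{\mathrm{LP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Optimality of Linear Programming\\with Local Cuts for Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study linear programming (LP) decoders for noiseless nonadaptive group testing of $n$ items, $k=\Theta(n^\theta)$ of them defective, where $0<\theta<1$. An LP succeeds if the defective set is its unique optimum. LP decoding is known to achieve capacity for $\theta\geq1/2$. We show that, on a concatenated design, it achieves capacity for every $\theta$. Our LP is the standard relaxation with at most one extra inequality per test. Each is derived from a constant number of tests, the constant depending on the gap to capacity. Given $k$, the decoder also certifies its answer. In contrast, the standard relaxation has rate below $0.819$ on every multi-type random design with $n^{o(1)}$ types of items and tests, including spatially coupled designs. With Bernoulli tests it has exactly the rate of the definite defectives algorithm.
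\end{abstract}

\section{Introduction}

In group testing we search for a few defective items among many by testing pools of items. A test reports only whether its pool contains a defective. In nonadaptive testing all pools are fixed before any result is seen, and we want to identify the defectives reliably from as few tests as possible.

We must choose both a design and a decoder. The natural estimate is a smallest set of items that explains the results. Finding one is a set cover problem, and a common response is to solve its linear programming (LP) relaxation \cite{mal,chan}. An LP decoder need not know the number of defectives, and when its solution is integral, that solution is certain to be a smallest explaining set. We ask whether such a decoder can manage with as few tests as the best possible decoder.

Our notation follows \cite{ald}. The defective set $\K$ is a uniformly random $k$-subset of $\{1,\dots,n\}$, where $k=\Theta(n^\theta)$ and $\theta\in(0,1)$ is fixed. The design has $T$ tests and is independent of $\K$. We put $x_{ti}=1$ if item $i$ is in test $t$, and $x_{ti}=0$ otherwise. The \emph{column} of $i$ is $X_i=\{t:x_{ti}=1\}$. A test is positive ($y_t=1$) if it contains a defective, and negative ($y_t=0$) if not. It is \emph{private} to $i$ if $i$ is the only defective in it. A set of items is \emph{satisfying} if it meets every positive test and no negative test.

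\begin{definition}
The \emph{standard LP} is
\begin{align*}
\text{minimize }\ &\textstyle\sum_i z_i\\
\text{subject to }\ &\textstyle\sum_i x_{ti}z_i\geq1\quad\text{if }y_t=1,\\
&\textstyle\sum_i x_{ti}z_i=0\quad\text{if }y_t=0,\\
&0\leq z_i\leq1 .
\end{align*}
This LP, or one with further constraints, \emph{succeeds} if the indicator vector of $\K$ is its unique optimal solution.
\end{definition}

\begin{definition}
The \emph{rate} of a design is $\log_2\binom nk/T$. A decoder \emph{achieves} $R$ if its success probability tends to $1$ on some sequence of designs of rate at least $R$. The probability is over both $\K$ and the design.
\end{definition}

The supremum of the achievable rates, over all designs and decoders, is the capacity
\begin{equation}\label{cap}
C(\theta)=\min\left\{1,\ \ln2\,\frac{1-\theta}{\theta}\right\}.
\end{equation}
This is due to Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick \cite{thresholds,optimal}, who also attained it in polynomial time. Their decoder is a thresholding procedure tailored to a spatially coupled design. It does not prove that its output is a smallest satisfying set.

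Less is known about LP decoding. The definite defectives (DD) algorithm \cite{ABJ} discards every item in a negative test, and then declares defective each item that is left alone in some test. Aldridge \cite{ald} proved that the standard LP succeeds whenever DD does. With near-constant column weights \cite{JAS}, it therefore achieves all rates below $\ln2\cdot\min\{1,(1-\theta)/\theta\}$. This matches \eqref{cap} for $\theta\geq1/2$. For $\theta<1/2$ it is $\ln 2\approx0.693$, and we know of no higher published rate for an LP decoder. How the rate of LP compares with that of DD in this range is left open in \cite[Section 2.6]{survey}.

Our first result is that spatial coupling does not make the standard LP optimal. On any multi-type design with $n^{o(1)}$ types of items and classes of tests, its rate is below $0.819$, so it falls short of capacity for $\theta<0.458$ (Theorem~\ref{multithm}). With Bernoulli tests its rate is exactly that of DD (Theorem~\ref{bernthm}). These bounds concern success as defined above, and say nothing about rounding a fractional solution.

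Our second and main result is that LP decoding can nevertheless be optimal for every $\theta$. We add to the standard LP at most $T$ valid inequalities, with coefficients in $\{0,1,2\}$, each derived from a block of $m$ tests. For every $R<C(\theta)$ there are a constant $m$ and a design on which this LP achieves $R$ (Theorem~\ref{mainthm}). It follows that, when $k$ is known, capacity is achieved by a polynomial-time decoder that never outputs a wrong set (Corollary~\ref{certcor}).

The closest precedent for the main result is in channel coding, where Feldman and Stein \cite{FS} reach capacity with an LP built from the inner codes of an expander code. Concatenation in group testing goes back to Kautz and Singleton \cite{KS}, and is combined with random batching in fast decoders such as \cite{GW}. Strengthening set cover relaxations by inequalities with small coefficients is also an established idea \cite{BZ}. Our use of expansion is modelled on the analysis of $\ell_1$ minimization in \cite{BGIKS}.

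We write `whp' for `with probability tending to $1$', and use standard concentration inequalities as found in \cite{BLM}.

\section{The standard LP is suboptimal\\on multi-type designs}

\begin{definition}
In a \emph{multi-type design}, the items are partitioned into types and the tests into classes. Each item of type $a$ makes $\Delta_{ab}$ uniform draws from class $b$, with or without replacement, and joins the tests drawn. The choices are independent over items and classes.
\end{definition}

The partitions and the integers $\Delta_{ab}\geq0$ may depend on $n$ in any way. One type and one class give the design of \cite{JAS}. The spatially coupled design of \cite{optimal} has $O(\sqrt{\ln n})$ of each.

\begin{theorem}\label{multithm}
Let
\[
\rho=\frac1{\ln2}\sup_{0<q<1}\left\{\ln q\ln(1-q)+\frac{1-q}{q}\big(1-\sqrt{1-q}\big)^2\right\}.
\]
On any sequence of multi-type designs with $n^{o(1)}$ types and classes, and with rate at least a constant $R>\rho$, the success probability of the standard LP tends to $0$.
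\end{theorem}

Numerically, $\rho\approx0.818$, attained near $q=0.524$. Thus $\rho<C(\theta)$ for $\theta<0.458$. We do not claim that $\rho$ is the best constant.

In a Bernoulli design, the $x_{ti}$ are independent and equal $1$ with a common probability $p$. Here we can be exact.

\begin{theorem}\label{bernthm}
With Bernoulli designs, the supremum of the rates achieved by the standard LP is
\[
\frac1{\ee\ln2}\min\left\{1,\frac{1-\theta}{\theta}\right\}.
\]
\end{theorem}

The lower bound is from \cite{ald}. The corresponding upper bound for DD is due to Scarlett and Johnson \cite[Appendix F]{SJ}.

The bound for DD in \cite{ald} starts from the observation that DD gains nothing from a test with two or more defectives. Our starting point is that, by duality, the standard LP has the same weakness.

\subsection{Dual weights}

Given weights $w_t$ on the tests, put $w(X)=\sum_{t\in X}w_t$. Let $H(w)$ be the family of sets $X$ of positive tests with $w(X)\geq1$.

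\begin{lemma}\label{duallem}
Suppose that the columns are independent and that there are $n^{o(1)}$ types of item. Let type $a$ have $n_a$ items, $k_a$ defectives, and column law $\mu_a$. Outside an event of probability $o(1)$, success of the standard LP implies that there are weights $w_t\in[0,1]$, vanishing except on private tests, such that $w(X_i)=1$ for all $i\in\K$ and
\begin{equation}\label{net}
\mu_a(H(w))\leq\frac{T\ln^2n}{n_a-k_a}\quad\text{whenever }n_a>k_a.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Delete the items in negative tests. Drop the bounds $z_i\leq1$, which does not change the optimal solutions. The dual program maximizes $\sum_tw_t$ over nonnegative weights on the positive tests, subject to $w(X_i)\leq1$ for each remaining item.

Every solvable LP has a strictly complementary pair of optimal primal and dual solutions \cite{GT}. On success, the primal one is the indicator of $\K$. So the dual one vanishes on tests with two or more defectives, has $w(X_i)=1$ for $i\in\K$, and has $w(X_j)<1$ for each remaining $j\notin\K$. Hence no nondefective has its column in $H(w)$.

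Now condition on $\K$ and the columns of the defectives. As $w$ ranges over $\mathbb R^T$, the sets $H(w)$ are halfspaces intersected with a fixed set, so they form a class of VC dimension at most $T+1$. We use the $\varepsilon$-net theorem \cite{BEHW}: given a class of VC dimension $d$ and $N\geq8/\varepsilon$ independent samples, the probability that some member of measure greater than $\varepsilon$ contains no sample is at most $2(2N+1)^d2^{-\varepsilon N/2}$. With $N=n_a-k_a$ and $\varepsilon N=T\ln^2n$, this is below $1/n$ for large $n$. A union bound over the types gives \eqref{net}.
\end{IEEEproof}

\subsection{Two inequalities}

We must bound $\mu_a(H(w))$ from below without knowing $w$. The first lemma reverses the Chernoff bound, uniformly in the weights.

\begin{lemma}\label{tiltlem}
Let $0<\eta\leq1$, and let $A_1,\dots,A_L$ be sets of tests, each of size at least $2L^3/\eta^2$. Suppose that in each $A_l$ the largest weight is attained by at least $\eta|A_l|$ tests. Choose $t_l\in A_l$ uniformly and independently, and put
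\[
S=\sum_lw_{t_l},\qquad I=\sup_{F\geq0}\big(F-\ln\EE\,\ee^{FS}\big),
\]
and $\kappa=2+\ln(L/\eta)$. Then
\[
\PP(S\geq1,\text{ the $t_l$ are distinct})\geq\exp\big(-(\sqrt I+2\kappa)^2\big).
\]
\end{lemma}

\begin{IEEEproof}
We may assume $I<\infty$, so that $\max S\geq1$. Let $\QQ$ have density proportional to $\ee^{FS}$. Here $F=0$ if $\EE S\geq1$. Otherwise $F$ solves $\EE_\QQ S=1$, with the limit $F\to\infty$ taken if $\max S=1$. In every case $\QQ$ is a product law, $\EE_\QQ S\geq1$, and $D(\QQ\|\PP)=I$. The density $r_l$ of its $l$th factor increases with the weight. So $r_l\leq1/\eta$, and $t_l$ has the largest weight in $A_l$ with $\QQ$-probability at least $\eta$.

Let $V_l=w_{t_l}-\EE_\QQ w_{t_l}$ and $V=\sum_lV_l$. Let $M$ be the largest value that any $V_l$ can take under $\QQ$. If $M=0$ then $V=0$. Otherwise Jensen's inequality gives $\EE_\QQ V_+\geq\max_l\EE_\QQ(V_l)_+\geq\eta M$, while $V\leq LM$. In both cases
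\[
\QQ(S\geq1)\geq\QQ(V\geq0)\geq\eta/L .
\]
The $\QQ$-probability that two of the $t_l$ coincide is at most $\binom L2/(\eta\min_l|A_l|)\leq\eta/(4L)$.

Put $u_l=\ln r_l(t_l)$, so $u_l\leq\kappa-2$ and $\EE_\QQ u_l\geq0$. For real $u$ we have $u-1+\ee^{-u}\geq u^2/(2+u_+)$. Since $\EE_\QQ\ee^{-u_l}\leq1$, this gives $\sum_l\EE_\QQ u_l^2\leq\kappa I$. With $s=\kappa\sqrt{2I}+\kappa^2$, Bernstein's inequality yields
\[
\QQ\Big(\sum_lu_l>I+s\Big)\leq\exp\Big(-\frac{s^2}{2\kappa I+2\kappa s/3}\Big)\leq\ee^{-\kappa}.
\]
So the required event holds together with $\sum_lu_l\leq I+s$ with $\QQ$-probability at least $3\eta/(4L)-\ee^{-\kappa}\geq\ee^{-\kappa}$. Its $\PP$-probability is therefore at least $\ee^{-I-s-\kappa}$, which suffices.
\end{IEEEproof}

The second lemma will limit what the dual weights can gain by favouring some types over others.

\begin{lemma}\label{ranklem}
Let $0<q\leq1$. Let $f$ and $g$ be nonnegative functions on a finite set, and let $x$ and $v$ be uniform on that set. Then
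\[
q\,\EE_xf(x)g(x)-\EE_x\ln\EE_v\,\ee^{f(x)g(v)}\leq\big(1-\sqrt{1-q}\big)^2 .
\]
\end{lemma}

\begin{IEEEproof}
By continuity we may take $q<1$. The second term depends only on the separate distributions of $f$ and $g$. By the rearrangement inequality, we may thus assume that both are nonincreasing step functions on $(0,1)$. Put
\[
\alpha=1-\sqrt{1-q},\quad\beta=\frac1{1-\alpha},\quad\phi(v)=\max\{1,(\alpha/v)^\beta\}.
\]
Define $G(x)=\int_x^1\phi$ and $Z(x)=x\phi(x)+G(x)$. For $x\leq\alpha$ we have $Z(x)=(\alpha/x)^{\beta-1}$ and $G(x)=Z(x)/\beta$. For $x\geq\alpha$ we have $Z(x)=1$ and $G(x)=1-x$.

Now $\pi(x,v)=\phi(\max\{x,v\})/Z(x)$ is a probability density on the unit square, under which $x$ is uniform. Moreover,
\begin{align*}
\PP_\pi(\max\{x,v\}\leq s)&=s-G(s)\int_0^s\frac{\mathrm dx}{Z(x)}\\
&=qs+(s-\alpha)_+^2 .
\end{align*}
It follows that $\EE_\pi f(x)g(v)\geq q\int_0^1fg$. Indeed, this is immediate when $f$ and $g$ are indicators of intervals starting at $0$, and it extends by bilinearity.

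By Jensen's inequality, for each $x$,
\[
\ln\int\ee^{f(x)g(v)}\,\mathrm dv\geq\int\pi(x,v)\big(f(x)g(v)-\ln\pi(x,v)\big)\,\mathrm dv .
\]
So the left side in the lemma is at most
\begin{align*}
\EE_\pi\ln\pi&=\big(q\beta-(\beta-1)\big)\int_0^\alpha\ln\frac\alpha s\,\mathrm ds=\alpha^2 ,
\end{align*}
as required.
\end{IEEEproof}

\subsection{Multi-type designs}

\begin{IEEEproof}[Proof of Theorem \ref{multithm}]
The bound on the rate gives $T=O(k\ln n)$. Put $\Lambda=\ln(n/k)$. We show that, outside an event of probability $o(1)$, success implies $k\Lambda\leq(\rho\ln2+o(1))T$. Since $\ln\binom nk\sim k\Lambda$, this proves the theorem.

\emph{Step 1: typical counts.} Let $A=n^{o(1)}$ be the number of types, and call a type \emph{large} if $n_a\geq n/(A\ln n)$. Whp, all but $o(k)$ defectives have large types, and every large type has $k_a=k^{1-o(1)}$. Condition on such a set $\K$. We ignore any class from which no large type draws.

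Let class $b$ have $T_b$ tests and receive $N_b=\sum_ak_a\Delta_{ab}$ draws from defectives. Call it \emph{heavy} if $N_b\geq T_b\ln^2n$, and \emph{light} otherwise.

If $i$ is a defective of large type, then the other defectives make at least $N_b/2$ draws from class $b$. They miss a given test of a heavy class with probability at most $\ee^{-(\ln^2n)/2}$. So whp all tests in heavy classes are positive, and none is private to a defective of large type. From now on, $b$ ranges over light classes.

Let $q_b$ be the probability that a given test in class $b$ is negative, so that $q_b\leq\ee^{-N_b/T_b}$. Each of $N_b$, $T_b$ and $(1-q_b)T_b$ is $k^{1+o(1)}$. Let $P_b$ count the positive tests in the class, and let $Y_{ab}$ count those that are private to a defective of the large type $a$. An item of type $a$ is in a given test with probability at most $\Delta_{ab}/T_b\leq(\ln^2n)/k_a$. Hence
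\[
\EE P_b=(1-q_b)T_b,\qquad\EE Y_{ab}\leq\big(q_b+k^{-1+o(1)}\big)k_a\Delta_{ab}.
\]
Exposing the $N_b$ draws one at a time gives martingales with differences at most $2$. By Azuma's inequality, whp all these counts are within $k^{0.6}$ of their means. Thus, with $\xi=k^{-1/3}$,
\begin{equation}\label{counts}
\left|\frac{P_b}{(1-q_b)T_b}-1\right|\leq\xi,\qquad Y_{ab}\leq(q_b+\xi)k_a\Delta_{ab}.
\end{equation}

\emph{Step 2: trimming.} Take $w$ from Lemma~\ref{duallem}, and let $\eta=1/\ln^2n$. Among the positive tests of each light class, lower the $\lceil\eta P_b\rceil$ largest weights to the least of their values. This preserves \eqref{net}, and alters at most $\eta T=O(k/\ln n)$ tests.

Discard each defective that has an altered private test. Then discard all defectives of type $a$ if that type is not large, if it has just lost more than a fraction $1/\sqrt{\ln n}$ of its defectives, or if $\sum_b\Delta_{ab}>\ln^4n$. The last condition affects $O(k/\ln n)$ defectives, because $\sum_bN_b\leq T\ln^2n$.

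The remaining set $\K'$ has size $(1-o(1))k$. Each type that meets $\K'$ has $k'_a\geq(1-1/\sqrt{\ln n})k_a$ members in it. Each $i\in\K'$ still has $w(X_i)=1$, with all of this weight in light classes.

\emph{Step 3: one type.} Write $\mathcal P_b$ for the set of positive tests in class $b$, and put
\[
\chi_b(F)=\ln\Big(\frac1{P_b}\sum_{t\in\mathcal P_b}\ee^{Fw_t}\Big).
\]
Fix a type $a$ that meets $\K'$. Apply Lemma~\ref{tiltlem} with $\Delta_{ab}$ copies of each $\mathcal P_b$, so that $\kappa=O(\ln\ln n)$. This gives
\[
-\ln\mu_a(H(w))\leq\sum_b\Delta_{ab}\ln\frac{T_b}{P_b}+\big(\sqrt{I_a}+2\kappa\big)^2,
\]
where $I_a=\sup_{F\geq0}\big(F-\sum_b\Delta_{ab}\chi_b(F)\big)$. The bound also holds without replacement, since we have counted only outcomes with distinct draws.

By \eqref{net}, the left side is at least $(1-o(1))\Lambda$. If $I_a\leq\Lambda$, the last term is $I_a+o(\Lambda)$. So, whether or not $I_a\leq\Lambda$, there is a finite $F_a\geq0$ with
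\begin{equation}\label{onetype}
(1-o(1))\Lambda\leq F_a+\sum_b\Delta_{ab}\Big(\ln\frac{T_b}{P_b}-\chi_b(F_a)\Big),
\end{equation}
uniformly in $a$.

\emph{Step 4: summing.} Put $f_t=F_a$ if $t$ is private to a member of $\K'$ of type $a$, and $f_t=0$ otherwise. Since $w(X_i)=1$ on $\K'$,
\[
\sum_ak'_aF_a=\sum_b\sum_{t\in\mathcal P_b}f_tw_t .
\]
By \eqref{counts}, at most $q'_bk'_a\Delta_{ab}$ tests of class $b$ are private to members of $\K'$ of type $a$, where
\[
q'_b=\min\Big\{1,\frac{q_b+\xi}{1-1/\sqrt{\ln n}}\Big\}=q_b+o(1).
\]
As $\chi_b(F_a)\geq0$ and $\chi_b(0)=0$, it follows that
\[
\sum_ak'_a\Delta_{ab}\chi_b(F_a)\geq\frac1{q'_b}\sum_{t\in\mathcal P_b}\chi_b(f_t).
\]
Sum \eqref{onetype} over the members of $\K'$, and apply Lemma~\ref{ranklem} to $f$ and $w$ on each $\mathcal P_b$. We obtain
\[
(1-o(1))k\Lambda\leq\sum_b\Big(N_b\ln\frac{T_b}{P_b}+P_b\,\psi(q'_b)\Big),
\]
where $\psi(q)=(1-\sqrt{1-q})^2/q$ is uniformly continuous on $(0,1]$. Now use \eqref{counts} and $N_b/T_b\leq\min\{\ln(1/q_b),\ln^2n\}$. The term for class $b$ is at most $(\rho\ln2+o(1))T_b$, and summing over $b$ completes the proof.
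\end{IEEEproof}

\subsection{Bernoulli designs}

\begin{IEEEproof}[Proof of Theorem \ref{bernthm}]
No decoder exceeds the rate $(1-\theta)/(\theta\,\ee\ln2)$ with Bernoulli tests \cite{capacity}. It remains to rule out rates above $1/(\ee\ln2)$.

By the counting bound we may assume $T=\Theta(k\ln n)$. Passing to a subsequence, let $pk\to\nu\in[0,\infty]$. If $\nu$ is $0$ or $\infty$, the outcomes have entropy $o(T)$, and every decoder fails by Fano's inequality. Otherwise, whp there are $T_0\sim\ee^{-\nu}T$ negative tests and $T_1\sim\nu\ee^{-\nu}T$ private tests.

Take $w$ from Lemma~\ref{duallem}, with a single type. The private tests have total weight $k$. Put $L=T_1/k$ and $j=\lceil\max\{1,\nu\}L\rceil+1$. A uniformly random set of $j$ private tests has weight at most $j$, and has mean weight $j/L\geq1+1/j$. So its weight is at least $1$ with probability at least $1/j^2$. Therefore
\[
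\mu(H(w))\geq(1-p)^{T_0}\,\PP\big(\mathrm{Bin}(T_1,p)=j\big)/j^2 .
\]
Here $pT_0\sim L$ and $pT_1\sim\nu L$. By Stirling's formula, $-\ln\mu(H(w))$ is at most $L+o(\ln n)$ if $\nu\geq1$, and at most $(\nu-\ln\nu)L+o(\ln n)$ if $\nu<1$.

With $s=\nu\ee^{-\nu}$, the two main terms are asymptotic to $sT/k$ and $s\ln(1/s)\,T/k$. Both are at most $T/(\ee k)$. Comparing with \eqref{net} gives $T\geq(\ee-o(1))k\ln(n/k)$, as required.
\end{IEEEproof}

\section{An LP that is optimal for every $\theta$}

We now strengthen the standard LP with inequalities that can draw on all the tests in a small block, including those with several defectives.

\subsection{Local cuts}

Let $J$ be a set of tests. The \emph{pattern} of item $i$ is $X_i\cap J$. A set of items is \emph{$J$-satisfying} if it meets every positive test in $J$ and no negative test in $J$. Let $\tau_J$ be the least size of such a set.

\begin{definition}
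A nonempty pattern $c$ is \emph{forced} if every $J$-satisfying set of size $\tau_J$ contains an item with pattern $c$. The \emph{local cut} for a forced pattern $c$ is
\begin{equation}\label{cut}
\sum_{i:\,X_i\cap J\neq\emptyset}z_i+\sum_{i:\,X_i\cap J=c}z_i\geq\tau_J+1 .
\end{equation}
To form $\LP_m$, split the tests into consecutive blocks of $m$, and add the local cuts of every block to the standard LP.
\end{definition}

The indicator of any satisfying set obeys \eqref{cut}. Indeed, its members that meet $J$ form a $J$-satisfying set. Either there are more than $\tau_J$ of them, or there are exactly $\tau_J$ and one has pattern $c$.

A block has at most $\tau_J\leq|J|$ forced patterns, so we add at most $T$ constraints. These depend only on the outcomes in the block and on which of the $2^m$ patterns occur. For fixed $m$, we can therefore construct and solve $\LP_m$ in polynomial time, without knowing $k$. Note that $\LP_1$ is the standard LP, and that $\LP_m$ succeeds whenever the standard LP does.

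\begin{theorem}\label{mainthm}
For every $\epsilon>0$ there is an integer $m$ such that, for every $\theta\in(0,1)$, there are random designs with
\[
T\sim(1+\epsilon)\max\left\{k\log_2\frac nk,\ \frac{k\ln k}{(\ln2)^2}\right\}
\]
on which $\LP_m$ succeeds whp. Their rate tends to $C(\theta)/(1+\epsilon)$. In particular, every rate below capacity is achieved by $\LP_m$ for some constant $m$.
\end{theorem}

The proof has two parts. Adding up the cuts gives an inequality that favours almost every defective over every nondefective. The original constraints then take care of the exceptional defectives. Both parts use the same tests, which is why the two terms in the theorem combine as a maximum and not as a sum.

\subsection{The inner code}

Fix $\delta\in(0,1/3)$ with $(1-3\delta)(1+\epsilon)>1$. For a large integer $\ell$, put
\begin{gather*}
h=\ell^2,\qquad m=\ell h,\qquad\lambda=h\ln2,\\
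\gamma=1/(h+1),\qquad Q=\lceil\ee^{(1-\delta)\ell}\rceil .
\end{gather*}
Arrange the $m$ tests of a block in $\ell$ rows of $h$. A \emph{codeword} consists of one test from each row. An \emph{inner code} assigns a codeword $c_s$ to each \emph{symbol} $s\in\{1,\dots,Q\}$. The outcome of a set of symbols is the union of their codewords.

Call a list of $N$ symbols \emph{good} if $N\leq h$, the symbols are distinct, and no other set of at most $N$ symbols has the same outcome.

\begin{lemma}\label{innerlem}
For all sufficiently large $\ell$ there is an inner code with the following properties. If $N-1$ is Poisson with mean $\lambda$, and $s_1,\dots,s_N$ are independent uniform symbols, then
\begin{enumerate}
\item[(a)] the list fails to be good with probability less than $\gamma\delta/4$;
\item[(b)] $c_{s_1}\subset\bigcup_{i\geq2}c_{s_i}$ with probability less than $2^{-(1-\delta)\ell}$.
\end{enumerate}
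\end{lemma}

\begin{IEEEproof}
In this proof, asymptotics are as $\ell\to\infty$. Choose the codewords uniformly and independently. We show that, averaged over the code, the first probability is $\ee^{-\Omega(\ell)}$ and the second is $o(2^{-(1-\delta)\ell})$. Markov's inequality then gives a code with both properties.

We have $|N-\lambda|\leq\ell^{7/4}$, and hence $N\leq h$, except with probability $\ee^{-\Omega(\ell^{3/2})}$. The symbols are then distinct except with probability at most $h^2/Q$. Both errors are negligible, so fix a set $S$ of $N$ symbols with $N$ in this range.

Independently in each row, the test of a given codeword of $S$ is used by another codeword of $S$ with probability $1-(1-1/h)^{N-1}=1/2+o(1)$. The event in (b) thus has probability $(1/2+o(1))^\ell$, as required.

For (a), let $u_j(U)$ be the number of tests in row $j$ missed by the outcome of $U\subset S$. Its mean is $h\ee^{-|U|/h}+O(1)$. Put $\eta=\ell^{-1/4}$, and call row $j$ \emph{atypical} for $U$ if $|u_j(U)-h\ee^{-|U|/h}|>\eta h$. By McDiarmid's inequality this has probability at most $\ee^{-\eta^2h}$, independently over rows. So, except with probability $\ee^{-\Omega(\ell)}$:
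\begin{enumerate}
\item[(i)] each codeword of $S$ has at least $\ell/4$ tests used by no other codeword of $S$;
\item[(ii)] $u_j(S)=(1/2+o(1))h$ in every row;
\item[(iii)] every $U\subset S$ has at most $\eta\ell$ atypical rows.
\end{enumerate}
For (iii), the union bound is $2^h2^\ell\ee^{-\eta^3h\ell}$. Condition on codewords of $S$ that satisfy (i)--(iii).

Any other set of at most $N$ symbols has the form $(S\setminus D)\cup D'$. Here $D\subset S$ has size $d\geq1$, and $D'$ is disjoint from $S$ and has size at most $d$. In row $j$, the tests missed by $(S\setminus D)\cup D'$ form a subset of those missed by $S\setminus D$. Given its size, this subset is uniformly random. Hence the outcome equals that of $S$ with probability at most $\prod_jB_j^{-1}$, where
\[
B_j=\binom{u_j(S\setminus D)}{u_j(S)}.
\]
We claim that
\begin{equation}\label{claim}
\sum_j\ln B_j\geq(1-\delta/2)\,d\ell .
\end{equation}

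Suppose first that $d\leq h/200$. Put $f_j=u_j(S\setminus D)-u_j(S)$, so that $0\leq f_j\leq d$. By (ii),
\[
B_j\geq\big(h/(3d)\big)^{f_j}\geq\ee^{4f_j}.
\]
By (i), $\sum_jf_j\geq d\ell/4$, and \eqref{claim} follows.

Suppose next that $d>h/200$. Put $v=\ee^{d/h}\leq2+o(1)$. By (iii), in all but $\eta\ell$ rows we have $u_j(S\setminus D)=(v/2+o(1))h$. In these rows,
\begin{align*}
\ln B_j&=\frac h2\big(v\ln v-(v-1)\ln(v-1)\big)+o(h)\\
&\geq h\ln v-o(h)=(1-o(1))d .
\end{align*}
The inequality holds because, for $1<v\leq2$, we have $v-1\geq\ln v$ and $-\ln(v-1)\geq2-v$. The other rows have $B_j\geq1$, so \eqref{claim} follows again.

For each $d$ there are at most $h^d(Q+1)^d$ pairs $(D,D')$. The probability that any of them reproduces the outcome of $S$ is therefore at most
\[
\sum_{d\geq1}\big(h(Q+1)\ee^{-(1-\delta/2)\ell}\big)^d=\ee^{-\Omega(\ell)},
\]
which proves (a).
\end{IEEEproof}

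\subsection{The design}

Fix $\ell$ large enough that Lemma~\ref{innerlem} applies and $\ln(2\lambda)\leq\delta\ell$, and fix a code from the lemma. These choices depend only on $\epsilon$. From now on, only $n$ grows. Put
\[
B=\left\lceil\frac k\lambda\right\rceil,\qquad r=\left\lceil\frac{1+\epsilon}{\ell}\max\Big\{\ln\frac nk,\ \log_2k\Big\}\right\rceil .
\]
The design has $r$ rounds, each of $B$ blocks of $m$ tests. In each round, every item chooses a uniform block and a uniform symbol $s$, and joins the tests $c_s$ of that block. All choices are independent. Then $T=rBm\sim r\ell k/\ln2$, as stated in Theorem~\ref{mainthm}.

A block is \emph{good} if the symbols of the defectives in it form a good list, and \emph{bad} otherwise. A nondefective is \emph{matched} in a round if some defective chooses the same block and symbol. It is an \emph{impostor} if it is matched in more than $(1-\delta)r$ rounds.

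For $A\subset\K$ and a set $W$ of nondefectives, let $M(A,W)$ count the pairs $(j,t)$ such that $j\in W$, test $t$ contains $j$, and $t$ is private to a member of $A$.

\begin{lemma}\label{outerlem}
There are constants $\sigma,M_0>0$ such that whp:
\begin{enumerate}
\item at most $kn^{-\sigma}$ defectives are in more than $\gamma\delta r/2$ bad blocks;
\item there are at most $kn^{-\sigma}$ impostors;
\item every defective has at least $\delta r$ private tests;
\item $M(A,W)\leq M_0(|A|+|W|)$ for all $A\subset\K$ with $|A|\leq kn^{-\sigma/2}$ and all sets $W$ of nondefectives.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a defective. In each round, the number of other defectives in its block is $\mathrm{Bin}(k-1,1/B)$. This converges in total variation to the Poisson law with mean $\lambda$. So for large $n$, the two bounds of Lemma~\ref{innerlem} apply to its block, independently over rounds.

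By (a) and the Chernoff bound, the defective is in more than $\gamma\delta r/2$ bad blocks with probability $\ee^{-\Omega(r)}=n^{-\Omega(1)}$. Markov's inequality gives part 1, for small enough $\sigma$.

A nondefective is matched in each round independently, with probability at most $k/(BQ)\leq\lambda/Q$. So it is an impostor with probability at most
\[
2^r(\lambda/Q)^{(1-\delta)r}\leq\ee^{-(1-3\delta)\ell r}\leq(k/n)^{(1-3\delta)(1+\epsilon)}.
\]
The expected number of impostors is thus $kn^{-\Omega(1)}$. This gives part 2, after decreasing $\sigma$ if necessary.

By (b), the probability that a given defective lacks a private test in more than $(1-\delta)r$ rounds is at most
\[
2^r2^{-(1-\delta)^2\ell r}\leq2^{-(1-3\delta)\ell r}\leq k^{-(1-3\delta)(1+\epsilon)}.
\]
This is $o(1/k)$, which gives part 3.

For part 4, condition on the choices of the defectives. Fix $A$ and $W$, and put $s=|A|+|W|\geq1$. The members of $W$ make $r|W|$ choices of block. Each chosen block contains a member of $A$ independently, with probability at most $|A|/B\leq\lambda n^{-\sigma/2}$. Let $b=\lceil8/\sigma\rceil$. For large $n$, the probability that this happens at least $bs$ times is at most
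\[
\big(\ee r\lambda n^{-\sigma/2}\big)^{bs}\leq n^{-2s}.
\]
There are at most $n^s$ pairs $(A,W)$ for each $s$, so whp it happens for none of them. Each such choice of block adds at most $\ell$ to $M(A,W)$, and we may take $M_0=b\ell$.
\end{IEEEproof}

\subsection{Exact recovery}

\begin{IEEEproof}[Proof of Theorem \ref{mainthm}]
Assume the four conclusions of Lemma~\ref{outerlem}. The indicator of $\K$ is feasible for $\LP_m$. Let $z$ be any feasible point with $\sum_iz_i\leq k$. Put $d_i=1-z_i\geq0$ for $i\in\K$, and
\[
d=\sum_{i\in\K}d_i,\qquad g=\sum_{j\notin\K}z_j .
\]
Then $0\leq g\leq d$, so it suffices to show that $d=0$.

\emph{Step 1: adding the cuts.} Let $J$ be a good block containing $N$ defectives, and let $S$ be the set of their symbols. Consider a $J$-satisfying set of at most $N$ items. The symbols of its members in the block have the same outcome as $S$, so they form the set $S$. Hence $\tau_J=N$, and $c_s$ is forced for every $s\in S$. Goodness also ensures that no other symbol has the codeword $c_s$.

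Add these $N$ cuts and divide by $N+1$. Since $N/(N+1)\leq1-\gamma$ and $z\geq0$, we get
\begin{equation}\label{block}
\sum_{i:\text{ symbol in }S}z_i+(1-\gamma)\sum_{i:\text{ symbol not in }S}z_i\geq N,
\end{equation}
where both sums are over the items that chose $J$. This also holds when $N=0$. Equality holds at the indicator of $\K$.

Sum \eqref{block} over the good blocks that contain no impostor, and divide by $r$. The result has the form $\sum_i\omega_iz_i\geq\sum_{i\in\K}\omega_i$, with $0\leq\omega_i\leq1$. Equivalently,
\begin{equation}\label{summed}
\sum_{i\in\K}\omega_id_i\leq\sum_{j\notin\K}\omega_jz_j .
\end{equation}
An impostor has $\omega_j=0$. Any other nondefective is unmatched in at least $\delta r$ rounds. So $\omega_j\leq1-\gamma\delta$ for every $j\notin\K$.

Let $\mathcal E$ be the set of defectives with $\omega_i<1-\gamma\delta/2$. Each of these is in more than $\gamma\delta r/2$ bad blocks, or shares a good block with an impostor. A good block holds at most $h$ defectives, so parts 1 and 2 of the lemma give
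\[
|\mathcal E|\leq(1+rh)kn^{-\sigma}\leq kn^{-\sigma/2}
\]
for large $n$. With $d_{\mathcal E}=\sum_{i\in\mathcal E}d_i$, inequality \eqref{summed} now gives
\begin{equation}\label{gap}
(1-\gamma\delta/2)(d-d_{\mathcal E})\leq(1-\gamma\delta)\,d .
\end{equation}

\emph{Step 2: the exceptional defectives.} If test $t$ is private to $i$, its constraint in the standard LP says that $d_i\leq\sum_{j\notin\K}x_{tj}z_j$. All the terms are nonnegative, so also
\[
d_i\leq\sum_{j\notin\K}x_{tj}\min\{d_i,z_j\}.
\]
Sum this over all $i\in\mathcal E$ and all their private tests. Put $A_s=\{i\in\mathcal E:d_i>s\}$ and $W_s=\{j\notin\K:z_j>s\}$. By parts 3 and 4 of the lemma,
\begin{align*}
\delta r\,d_{\mathcal E}&\leq\int_0^1M(A_s,W_s)\,\mathrm ds\\
&\leq M_0\int_0^1\big(|A_s|+|W_s|\big)\,\mathrm ds\\
&=M_0(d_{\mathcal E}+g)\leq2M_0d .
\end{align*}
Substituting in \eqref{gap}, we find
\[
\Big(1-\frac{\gamma\delta}2\Big)\Big(1-\frac{2M_0}{\delta r}\Big)d\leq(1-\gamma\delta)\,d .
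\]
Here $\gamma$, $\delta$ and $M_0$ are constants, while $r\to\infty$. For large $n$ this forces $d=0$.
\end{IEEEproof}

\subsection{Certified decoding}

Because every satisfying set is feasible for $\LP_m$, the LP can also verify that its answer is the only one possible.

\begin{corollary}\label{certcor}
For every $\theta\in(0,1)$ and $R<C(\theta)$, there is a polynomial-time decoder which, given $k$, either outputs $\K$ or declares failure. It never outputs a wrong set, whatever the design and the defective set of size $k$. On a suitable sequence of designs of rate at least $R$, the probability that it declares failure tends to $0$.
\end{corollary}

\begin{IEEEproof}
Take $\epsilon$ with $C(\theta)/(1+\epsilon)>R$, and $m$ from Theorem~\ref{mainthm}. Solve $\LP_m$, and declare failure unless the solution is the indicator of a $k$-set $\hat\K$. Next, maximize $\sum_{i\notin\hat\K}z_i$ over the feasible points with $\sum_iz_i\leq k$. Output $\hat\K$ if this maximum is $0$, and declare failure otherwise.

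The indicator of $\K$ is always feasible for the second program. So any output contains $\K$, and hence equals $\K$. If $\LP_m$ succeeds, then both checks are passed.
\end{IEEEproof}

We remark that the block length $m$ in our proof is very large when $\epsilon$ is small, so Theorem~\ref{mainthm} makes no claim about performance at practical sizes. Also, the concatenated design is not of the kind covered by Theorem~\ref{multithm}. We have not determined whether the standard LP falls short of capacity on every design when $\theta$ is small.

\end{document}
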